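# Exactly coherent duration semigroups for quantile decoding in score alignment, and a sharp mean–median inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a semi-Markov score follower with a quantile decoder satisfies the two coherency criteria of Cuvillier and Cont exactly, on every score. Apart from degenerate rules, quantiles are the only functions of the state probabilities that commute with the aggregation of states. The duration laws form a non-deterministic convolution semigroup, and null durations are allowed. In discrete time, with finite variance and the usual initialization, there is exactly one solution: the negative binomial laws of parameter 1/2, decoded by the median. When a fixed count-in is allowed, the solutions form an explicit two-parameter family, in discrete and in continuous time. The continuous-time solutions of finite variance are the extremal cases of a general inequality: every non-deterministic subordinator of finite variance satisfies
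$$\sup_{l>0}\,(\mathbb EX_l-\operatorname{med}X_l)\ \ge\ \frac{e^{-\gamma}}2\,\frac{\operatorname{Var}X_1}{\mathbb EX_1},$$
where $\gamma$ is Euler's constant. We also characterize coherent Forward-backward decoding at nominal tempo and, under a density assumption, median calibration on a tatum grid.

## 1. INTRODUCTION

A music score lists events in order and gives each one a nominal duration. A score follower listens to a performance and reports the event being played. Hidden semi-Markov models describe this task with two ingredients: a law $d_l$ for the duration of an event of nominal duration $l$, and a decoder that turns state probabilities into a decision.

Cuvillier and Cont [1] proposed two criteria for their design. Splitting an event into identical sub-events should not affect the inference. When the observation carries no information, each event should be reported for its nominal duration. They deduced that $(d_l)$ should be a convolution semigroup. For the second criterion they obtained partial results, on chains with two states or with identical states, and they recommended Poisson laws.

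Which pairs of a duration model and a decoder satisfy both criteria on *all* scores? We answer this question when the first criterion is imposed on the decisions as well as on the probabilities. The setting, including the option of a fixed count-in, is given in section 2.

In section 3, we show that the first criterion forces the decoder to be a quantile. In section 4, we classify the solutions of the second criterion (Theorem 1). A fluctuation identity leaves one candidate for each quantile level and each count-in. The main work is to prove that, in the right range of levels, this candidate is a semigroup of probability laws.

In section 5, we give a lower bound on the timing error of models with a given finite variance and no count-in (Theorem 2). It yields the inequality of the abstract. We then treat offline inference (Theorem 3) and tatum grids (Theorem 4), and compare with existing duration models.

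## 2. BACKGROUND & MOTIVATION

### 2.1. Background: semigroups of durations

The time set is $\mathbb T=\{1,2,\dots\}$ in discrete time and $\mathbb T=(0,\infty)$ in continuous time. In the first case, $\int_{\mathbb T}dt$ is a sum and "almost every $t$" means "every $t$".

**Definition 1.** A *duration model* is a family $(d_l)_{l>0}$ of laws on $\{0,1,\dots\}$ (discrete time) or on $[0,\infty)$ (continuous time), such that $d_l*d_{l'}=d_{l+l'}$ and $d_1$ is not a point mass.

This is Case B of [1], where events can be subdivided at will. We keep the mass at $0$ instead of truncating it, so that the semigroup property stays exact. An event of null duration is skipped.

The $d_l$ are the marginals of a subordinator $(X_l)_{l\ge0}$, that is, a non-decreasing Lévy process. We write
$$\mathbb E e^{-\theta X_l}=e^{-l\phi(\theta)},\qquad \phi(\theta)=b\theta+\int(1-e^{-\theta x})\,\nu(dx),\qquad \psi(\theta)=\theta-\phi(\theta).$$
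Since $\nu\ne0$, each $X_l$ with $l>0$ is unbounded. In discrete time $X$ is a compound Poisson process and $b=0$.

### 2.2. Forward inference on a linear chain

A score is a sequence $0=L_0<L_1<\dots<L_{J-1}<L_J=\infty$. Event $j$ has nominal duration $l_j=L_j-L_{j-1}$, and the last state is an absorbing silence.

We allow a *count-in* $a\ge0$, the same for all scores: the first event receives the law $d_{a+l_1}$ instead of $d_{l_1}$. The usual initialization is $a=0$. The hidden state is then $S_t=\min\{j:\ t\le X_{a+L_j}\}$.

The Forward probability $F_j(t)$ is the probability of $\{S_t=j\}$ given the observation up to time $t$. The observation is *non-discriminative* when all states share the same observation law. In that case $F_j(t)=\mathbb P(S_t=j)$, so that
$$F_{j+1}(t)+\dots+F_J(t)=G_t(a+L_j),\qquad G_t(l)\overset{\rm def}{=}\mathbb P(X_l<t).\tag{1}$$

### 2.3. Motivation: medians of convolution semigroups

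The study of two-state chains in [1] leads to the prescription that $d_l$ have median $l$. Cuvillier later stressed that coherency depends on the estimation method [2], and developed sufficient conditions through Lévy processes and total positivity [3]. We take both the freedom to choose the decoder and the use of Lévy processes from these works.

Medians of convolution semigroups have mostly been studied one family at a time. For the gamma laws of unit scale, the gap between mean and median is less than $1/3$ and tends to $1/3$ [4, 5, 6]. See [7] for recent work on other families. A rigidity theorem for medians of exponential families is proved in [8]. We ask instead which semigroups have an exactly constant gap, and how small the gap can be over all semigroups.

One slice of our answer has appeared in another context. Letac [9] proved that $z/(1-(1-z)^\beta)$ is a probability generating function for $1<\beta\le2$, in a study of branching processes. These laws will be our $d_1$ in discrete time without count-in. To our knowledge, the classification, the models with $a>0$ and the mean–median inequality are new.

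## 3. CRITERION 1: DECODING AGGREGATES

A *decoder* is a map $\delta$ that assigns an index in $\{1,\dots,J\}$ to every probability vector $(F_1,\dots,F_J)$, for every $J$. It does not read the clock or the nominal durations, since with both it could meet the second criterion by ignoring the inference.

The decoder of [1] is the most likely state. It chooses the first state of $(0.4,\,0.3,\,0.3)$, but if the last two states are aggregated it chooses their aggregate. The decision thus depends on how the score is written, even when the probabilities do not. We therefore extend the first criterion to decisions.

**Coherency criterion 1.** The durations form a duration model, and the decoder commutes with aggregation: if two adjacent states are merged and their probabilities added, the new decoded state is the one that contains the old one.

We always exclude degenerate decoders, by requiring $\delta(p,1-p)=1$ for some $p<1$ and $\delta(p,1-p)=2$ for some $p>0$. The next statement is an elementary version of known ordinal characterizations of quantiles [10].

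**Proposition 1.** *A decoder commutes with aggregation if and only if there is a level $\rho\in(0,1)$ such that*
$$\delta(F)=\min\{j:\ F_{j+1}+\dots+F_J\le\rho\}$$
*for all $F$, or such that the same formula holds for all $F$ with a strict inequality.*

*Proof.* These rules clearly commute with aggregation. Conversely, let $A=\{p:\delta(1-p,p)=1\}$. For $j<J$, merging the first $j$ states and the last $J-j$ states shows that $\delta(F)\le j$ if and only if $F_{j+1}+\dots+F_J\in A$.

If $p\in A$ and $p'<p$, then $\delta(1-p,\,p-p',\,p')=1$, hence $p'\in A$. So $A$ is $[0,\rho]$ or $[0,\rho)$. Non-degeneracy gives $0<\rho<1$. ∎

The level $\rho=1/2$ is the *median decoder*. The convention for ties plays no role below.

## 4. CRITERION 2: EXACT COHERENCY ON ALL SCORES

### 4.1. The classification

**Coherency criterion 2.** Under non-discriminative observation, for every score, the decoder returns state $j$ at every time $t\in\mathbb T$ such that $L_{j-1}<t<L_j$.

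The count-in does not shift this requirement: the decisions must match the original score.

For $a>0$ in continuous time, and for $a>-1$ in discrete time, define
$$K_a(\theta)=\int_{\mathbb T}\frac{e^{-(a+t)\theta}}{a+t}\,dt,\qquad\theta>0.$$
This is a decreasing bijection of $(0,\infty)$. As $\theta\to0$,
$$K_a(\theta)=-\log(\kappa_a\theta)+o(1),\qquad 
\kappa_a=\begin{cases}e^{\gamma}a&\text{(continuous time)},\\[2pt] \exp\sum_{t\ge1}\big(\tfrac1t-\tfrac1{t+a}\big)&\text{(discrete time)}.\end{cases}\tag{2}$$
In continuous time this is the usual expansion of the exponential integral, since $K_a(\theta)=E_1(a\theta)$. In discrete time it follows by comparison with $K_0(\theta)=-\log(1-e^{-\theta})$. In both cases $\kappa_a$ increases continuously from $0$ to $\infty$.

**Theorem 1 (Classification).** *Consider a duration model, a count-in $a\ge0$ and a decoder of level $\rho=1/\beta\in(0,1)$. Criterion 2 holds if and only if:*

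1. *$a>0$ when time is continuous;*
2. *$1<\beta\le2$;*
3. *the Laplace exponent is*
$$\phi(\theta)=\theta-K_a^{-1}\big(\beta K_a(\theta)\big).\tag{3}$$

*For every $(\beta,a)$ satisfying 1 and 2, formula (3) does define a duration model $\mathcal D(\beta,a)$. It is compound Poisson and $\mathbb EX_l=l$. Its variance is finite if and only if $\beta=2$, and then $\operatorname{Var}X_l=2\kappa_a l$.*

In discrete time with $a=0$, formula (3) reads
$$\mathbb Ez^{X_l}=\Big(\frac{z}{1-(1-z)^\beta}\Big)^l,$$
which equals $(2-z)^{-l}$ when $\beta=2$.

**Corollary 1.** *In discrete time and without count-in, the only solution of criteria 1 and 2 with finite variance is the median decoder with the negative binomial laws*
$$d_l(k)=\frac{\Gamma(l+k)}{\Gamma(l)\,k!}\,2^{-l-k}.$$

The count-in makes the variance tunable. There is exactly one coherent model for each finite variance rate $\sigma^2\ge2$ in discrete time, and for each finite $\sigma^2>0$ in continuous time.

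### 4.2. Reduction to a functional equation

The function $G_t$ is right-continuous and decreases from $1$ to $0$. It is continuous in discrete time, and in general $G_t(l-)\le\mathbb P(X_l\le t)$. Independence of increments gives $G_t(l+h)\le G_t(l)G_t(h)$, and $G_t(h)<1$ for $h>0$.

Define the *decoded position* $m_\rho(t)=\inf\{l:G_t(l)\le\rho\}$, which is non-decreasing in $t$. Writing $m=m_\rho(t)$, the previous remarks give
$$G_t(l)>\rho\ \text{ for } l<m,\qquad G_t(l)<\rho\ \text{ for } l>m,\qquad G_t(m)\le\rho\le G_t(m-).\tag{4}$$

**Proposition 2.** *Criterion 2 holds if and only if $m_\rho(t)=a+t$ for all $t\in\mathbb T$.*

*Proof.* By (1) and (4), the decoded state is at most $j$ when $a+L_j>m_\rho(t)$. It exceeds $j$ when $a+L_j<m_\rho(t)$. This proves sufficiency. If $m_\rho(t)-a\ne t$, a two-state score with $L_1>0$ strictly between these two numbers violates the criterion. ∎

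**Proposition 3.** *Assume $b<1$, and let $a$ be such that $K_a$ is defined. For $q>0$, let $\theta$ be the unique positive solution of $\psi(\theta)=q$. Then*
$$\int_{\mathbb T}\frac{e^{-(a+t)q}}{a+t}\,G_t(a+t)\,dt=K_a(\theta).\tag{5}$$
*Moreover, for almost every $t$, the numbers $G_t(a+t)-\rho$ and $m_\rho(t)-a-t$ are both positive, both zero or both negative.*

*Proof.* The process $Y_l=l-X_l$ has positive drift, no positive jumps, and $\mathbb Ee^{\theta Y_l}=e^{l\psi(\theta)}$. Its first passage times $\tau_y$ above levels $y>0$ satisfy $\mathbb Ee^{-q\tau_y}=e^{-y\theta}$ and Kendall's identity
$$l\,\mathbb P(\tau_y\in dl)\,dy=y\,\mathbb P(Y_l\in dy)\,dl;$$
see [11, Theorem VII.1 and Corollary VII.3]. Hence, as measures in $y>0$,
$$\int_0^\infty \frac{e^{-ql}}{l}\,\mathbb P(Y_l\in dy)\,dl=\frac{e^{-y\theta}}{y}\,dy.\tag{6}$$

In continuous time, integrating (6) over $y>a$ gives (5). The right side of (6) has no atom at $a$, so $\mathbb P(X_{a+t}=t)=0$ for almost every $t$.

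In discrete time, (6) says that
$$\sum_{k\ge0}\frac{e^{-q(y+k)}}{y+k}\,\mathbb P(X_{y+k}=k)=\frac{e^{-y\theta}}y$$
for Lebesgue-almost every $y>0$, hence for every $y>0$ by continuity. Sum over $y=a+i$ with $i\ge1$, and put $t=i+k$. This gives (5).

In both cases $G_t$ is continuous at $a+t$ for almost every $t$. The last assertion then follows from (4). ∎

### 4.3. Existence of the models

If $G_t(a+t)$ is constant, identity (5) leads to (3). It remains to see that (3) comes from a nonnegative Lévy measure.

We use the following fact [12, Theorem 6.2]. Suppose that a nonnegative function on $(0,\infty)$ tends to $0$ at $0$, and continues analytically to the upper half-plane with nonnegative imaginary part. Then it is the Laplace exponent of a subordinator whose Lévy measure has a completely monotone density.

**Proposition 4.** *Let $1<\beta\le2$. Let $a>0$ in continuous time, or $a\ge0$ in discrete time. Then (3) is the Laplace exponent of a compound Poisson duration model.*

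*Proof.* Write $K=K_a$. We realize $\theta\mapsto K^{-1}(\beta K(\theta))$ as a flow, and follow this flow across the branch cut of $K$.

*Step 1: continuation of $K$.* In continuous time, let $\Omega_+=\{\operatorname{Im}\theta>0\}$ and $u=\theta$. In discrete time, let $\Omega_+=\{0<\operatorname{Im}\theta<\pi\}$ and $u=1-e^{-\theta}$. In both cases $\theta\mapsto u$ maps $\Omega_+$ conformally onto the upper half-plane.

We have $K=-BK'$, where
$$K'(\theta)=-\frac{e^{-a\theta}}{\theta},\qquad B(\theta)=\int_0^\infty\frac{u\,e^{-ax}}{u+x}\,dx\qquad\text{(continuous time)},$$
$$K'(\theta)=-\frac{e^{-a\theta}}{e^\theta-1},\qquad B(\theta)=\int_0^1\frac{u\,x^a}{1-x+xu}\,dx\qquad\text{(discrete time)}.$$
These formulas continue $K$ to $\Omega_+$, and show that $\operatorname{Im}B>0$ there.

Let $\Omega$ be the union of $\Omega_+$, the negative real axis and the mirror image of $\Omega_+$. It is simply connected, and $K'$ is analytic and nonzero on it. So $K$ continues from $\Omega_+$ to $\Omega$.

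Since $K'$ is real on the real axis and has residue $-1$ at $0$, we have $\operatorname{Im}K=-\pi$ on the negative axis. Schwarz reflection gives
$$K(\bar\theta)=\overline{K(\theta)}-2\pi i,\qquad\theta\in\Omega.\tag{7}$$

Let $C$ be the closure of $\Omega_+$ with $0$ removed. The function $K$ extends continuously from $\Omega_+$ to $C$ and has no zero there. Indeed, $B\ne0$ off the negative axis, and $\operatorname{Im}K=-\pi$ on it. Let $\log K$ be the continuous branch on $C$ that is real on the positive axis. It has three properties.

- **(i)** On the negative axis, $\arg K\in(-\pi,0)$. This holds near $0$, where $K\sim-\log\theta$, and persists because $\operatorname{Im}K=-\pi$.
- **(ii)** In discrete time, $\arg K=-(a+1)\pi\le-\pi$ on the line $\operatorname{Im}\theta=\pi$. Indeed $K=e^{-(a+1)\theta}B/u$. The factor $B/u$ has negative imaginary part in $\Omega_+$, and is positive on this line and on the positive axis.
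- **(iii)** $|\log K|\to\infty$ when $\theta$ tends to $0$ or to $\infty$ in $C$. This is clear at $0$. In continuous time, use $E_1(x)\sim e^{-x}/x$, which holds uniformly for $0\le\arg x\le\pi$. In discrete time, $K\to0$ as $\operatorname{Re}\theta\to+\infty$. As $\operatorname{Re}\theta\to-\infty$, we have $K\sim-e^{-a\theta}/a$ if $a>0$, and $K\sim\theta$ if $a=0$.

*Step 2: the flow.* For $\theta\in\Omega_+$, consider the maximal solution in $\Omega$ of
$$\dot q_s=\frac{K(q_s)}{K'(q_s)},\qquad q_0=\theta.$$
It satisfies $K(q_s)=e^sK(\theta)$. We claim that
$$q_s\ \text{exists and}\ \operatorname{Im}q_s<\operatorname{Im}\theta\qquad\text{for }0<s\le\log2.\tag{8}$$

While the solution is in $\Omega_+$, we have $\dot q_s=-B(q_s)$, so its imaginary part strictly decreases. Also $\log K(q_s)=\log K(\theta)+s$, so by (iii) it stays in a compact subset of $C$ during any bounded time.

It cannot reach the positive axis in finite time. Indeed, the field $-B$ is analytic across this axis and tangent to it, so this would contradict uniqueness of solutions. Thus (8) holds unless the solution reaches the negative axis at a first time $s_0\in(0,\log2]$.

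*Step 3: beyond the cut.* At time $s_0$ we have $K'>0$ and $\operatorname{Im}K=-\pi$, so the solution crosses the axis downward. Afterwards $\operatorname{Im}K(q_s)=-\pi e^{s-s_0}$, so it never meets the negative axis again. The reflected point $\bar q_s$ therefore lies in $\Omega_+$, and (7) gives
$$\operatorname{Im}K(\bar q_s)=\pi(e^{s-s_0}-2)\le 2\pi(e^{-s_0}-1)<0\qquad(s_0\le s\le\log2).$$

Hence $K(\bar q_s)$ stays on a compact segment of the open lower half-plane. By (i) and continuity, $\log K(\bar q_s)$ stays in a compact subset of $\{-\pi<\operatorname{Im}<0\}$.

By (iii), $\bar q_s$ stays in a compact subset of $C$. It stays away from the positive axis, where $\arg K=0$. In discrete time it also stays away from the line $\operatorname{Im}\theta=\pi$, by (ii). So $q_s$ remains in a compact subset of $\Omega$, and exists up to time $\log 2$. Since $\operatorname{Im}q_s\le0$ after $s_0$, claim (8) is proved.

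*Step 4: conclusion.* Because $\beta\le2$, the function $\phi(\theta)=\theta-q_{\log\beta}(\theta)$ is defined and analytic on $\Omega_+$. Its imaginary part is positive by (8).

On the positive axis, the flow of $-B$ exists for all times and equals $K^{-1}(e^sK(\theta))$. By analytic dependence on the initial point, $\phi$ is the continuation of (3). On this axis,
$$\phi(\theta)=\int_0^{\log\beta}B(q_s)\,ds>0.\tag{9}$$
Also $\phi(\theta)<\theta$, so $\phi(0+)=0$.

In continuous time the quoted fact now applies. Since $B$ increases to $1/a$ on the positive axis, (9) gives $\phi(\infty)=(\log\beta)/a$. The process is therefore compound Poisson.

In discrete time, regard $\phi$ as a function $\tilde\phi(u)$. We have treated the upper half-plane and the interval $0<u<1$. The half-line $u>1$ corresponds to $\operatorname{Im}\theta=\pi$. There $B>0$, so this line is invariant, the flow on it exists for all times by (iii), and (9) holds again.

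Near $u=1$, use the variable $z=e^{-q}$. The flow becomes $\dot z=zB$, which is analytic near its fixed point $z=0$. By (9), $\tilde\phi$ is analytic at $u=1$, with value $(\log\beta)/(a+1)$.

Thus $\tilde\phi$ is the Laplace exponent of a nonzero subordinator $\tilde X$. If $N$ is an independent unit Poisson process, then $N(\tilde X_l)$ is integer-valued and has exponent $\tilde\phi(1-e^{-\theta})=\phi(\theta)$. ∎

### 4.4. Proof of Theorem 1

Assume criterion 2, so that $m_\rho(t)=a+t$ for all $t$. If $b\ge1$, then (4) gives
$$\rho\le\mathbb P(X_{a+t}\le t)\le\mathbb P(X\text{ has no jump on }[0,t]).$$
The right side tends to $0$ as $t\to\infty$, a contradiction. So $b<1$.

In continuous time, $X_t/t\to b$ almost surely as $t\to0$ [11, Proposition III.8]. Hence $G_t(t)\to1$, and (4) excludes $a=0$.

Proposition 3 now gives $G_t(a+t)=\rho$ almost everywhere. By (5),
$$K_a(\psi(\theta))=\beta K_a(\theta)\qquad\text{whenever }\psi(\theta)>0.$$
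In this relation, $\psi(\theta)\downarrow0$ forces $\theta\downarrow0$. So it holds for all $\theta>0$, which is (3).

By (2), formula (3) implies
$$\psi(\theta)\sim\kappa_a^{\beta-1}\theta^\beta\qquad(\theta\to0).$$
Since $\beta>1$, we get $\psi'(0+)=0$, that is, $\mathbb EX_1=1$. Then $\psi(\theta)=\int(e^{-\theta x}-1+\theta x)\,\nu(dx)$, and
$$\psi(\theta)/\theta^2\longrightarrow\tfrac12\operatorname{Var}X_1\in(0,\infty].$$
This forces $\beta\le2$ and proves the statements on the variance.

Conversely, assume conditions 1–3. The model exists by Proposition 4, and has $b=0$. Identity (5) and uniqueness of Laplace transforms give $G_t(a+t)=\rho$ almost everywhere. So $m_\rho(t)=a+t$ almost everywhere, and everywhere by monotonicity. Proposition 2 concludes. ∎

*Remark.* The discrete models can be computed without inverting $K_a$. The total jump rate is $(\log\beta)/(a+1)$. The weights $\nu(\{n\})$ follow one after another from the equations $\mathbb P(X_{a+n+1}\le n)=\rho$, each of which is linear in the new weight.

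## 5. FURTHER RESULTS & COMPARISONS

### 5.1. The smallest timing error

Without count-in, the nominal interval of the event decoded at time $t$ contains $m_\rho(t)$. The worst timing error, over all scores and all times, is therefore
$$\mathcal E=\sup_{t\in\mathbb T}|m_\rho(t)-t|.$$

**Theorem 2.** *Consider a duration model with $\mathbb EX_1=1$ and $\operatorname{Var}X_1=\sigma^2<\infty$. Define $a^*$ by $2\kappa_{a^*}=\sigma^2$. Then $m_{1/2}(t)-t$ either equals $a^*$ for all $t$, or takes values strictly above and strictly below $a^*$.*

*Consequently $\mathcal E\ge|a^*|$ for every level $\rho$. When $a^*\ge0$, equality holds if and only if $\rho=1/2$ and the model is $\mathcal D(2,a^*)$.*

In continuous time $a^*=e^{-\gamma}\sigma^2/2$. In discrete time, $a^*\ge0$ exactly when $\sigma^2\ge2$.

*Proof.* Here $b<1$ and $\psi(\theta)\sim\sigma^2\theta^2/2$ at $0$. By (5) and (2), as $q=\psi(\theta)\downarrow0$,
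$$\int_{\mathbb T}\frac{e^{-(a+t)q}}{a+t}\big(2G_t(a+t)-1\big)\,dt=2K_a(\theta)-K_a(q)\longrightarrow\log\frac{\sigma^2}{2\kappa_a}.$$
This is an analogue of Spitzer's series for random walks [13].

For $a=a^*$ the limit is $0$. By monotone convergence, $2G_t(a^*+t)-1$ either vanishes almost everywhere or takes each strict sign on a set of positive measure. Proposition 3 and the monotonicity of $m_{1/2}$ give the first assertion.

If $\rho\ne1/2$, then $\mathcal E=\infty$. Indeed, the central limit theorem gives $G_t(t+c)\to1/2$ for every fixed real $c$. The equality case follows from Proposition 2 and Theorem 1. ∎

**Corollary 2 (Mean–median inequality).** *Every non-deterministic subordinator with finite variance satisfies, for any choice of medians,*
$$\sup_{l>0}\,(\mathbb EX_l-\operatorname{med}X_l)\ \ge\ \frac{e^{-\gamma}}2\,\frac{\operatorname{Var}X_1}{\mathbb EX_1}.$$
*Equality holds if and only if, after a linear change of the parameter $l$, the process is a continuous-time model $\mathcal D(2,a)$. For that model, $\operatorname{med}X_l=\max(l-a,0)$.*

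*Proof.* Rescale $l$ so that $\mathbb EX_1=1$, which changes neither side, and view $X$ as a continuous-time model. If it is not $\mathcal D(2,a^*)$, Theorem 2 gives a time $t$ with $\mathbb P(X_{a^*+t}<t)>1/2$. Every median of $X_{a^*+t}$ is then less than $t$, and the inequality is strict.

For $\mathcal D(2,a)$, the law of $X_l$ has an atom $2^{-l/a}$ at $0$. It has a positive density on $(0,\infty)$, because the Lévy density is completely monotone. Also $\mathbb P(X_l<l-a)=1/2$ for $l>a$, by (4). So the median is $\max(l-a,0)$, and the supremum equals $a$. ∎

### 5.2. Forward-backward inference

Offline inference also knows when a passage ends. Take discrete time, $a=0$ and a model with $d_1(1)>0$.

Consider a finite score whose total length $L_J=L\ge2$ is an integer. At nominal tempo, the frames strictly inside it are $1,\dots,L-1$, so we condition on $X_L=L-1$. We call the pair of a model and a decoder *coherent offline* if criterion 2 holds on these frames, for all such scores, with $\mathbb P(S_t=j\mid X_L=L-1)$ in place of $F_j(t)$.

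**Theorem 3.** *In this setting, a duration model and a decoder of level $\rho$ are coherent offline if and only if $\rho=1/2$ and*
$$\mathbb Ez^{X_l}=\Big(\frac{1-p}{1-pz}\Big)^l\qquad\text{for some }p\in(0,1).$$
*In particular, with no moment assumption, the pair of Corollary 1 is the only one that is coherent both online and offline.*

*Proof.* For $1\le t<L$, the map $l\mapsto\mathbb P(X_l<t\mid X_L=L-1)$ is continuous on $[0,L]$. It is strictly decreasing, since all the jumps may fall in any given subinterval. As in Proposition 2, offline coherency is equivalent to
$$\mathbb P(X_t<t\mid X_L=L-1)=\rho\qquad(1\le t<L).\tag{10}$$

For $L=2$, exchangeability of the two unit increments gives $\rho=1/2$. Put $f(z)=\sum_k f_kz^k$, where $f_k=d_1(k)/d_1(0)$. For $t=1$ and $L=n+1$, equation (10) becomes
$$2\,[z^n]f^n=[z^n]f^{n+1}.$$
The difference between the two sides is $(n-1)f_n$ plus a polynomial in $f_1,\dots,f_{n-1}$. So $p=f_1$ determines $f$. The series $1/(1-pz)$ is a solution, because $2\binom{2n-1}{n}=\binom{2n}{n}$. Summability gives $p<1$.

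Conversely, for these laws the $L$ unit increments are geometric. Given their sum $L-1$, they are uniform among all nonnegative integer vectors with that sum. Encode such a vector as a word with $L-1$ stars and $L-1$ bars. The event $\{X_t<t\}$ says that the $t$-th bar precedes the $t$-th star. Exchanging the two symbols shows that it has probability $1/2$.

The last assertion follows from Corollary 1. ∎

### 5.3. Scores on a tatum grid

In Case A of [1], all nominal durations are multiples of one unit. Then $d_n=d^{*n}$, and $d$ need not be infinitely divisible. In continuous time without count-in, criterion 2 for the median decoder requires $n$ to be a median of $d_n$. This is the calibration prescribed in [1]. We characterize it with no moment assumption.

**Theorem 4.** *Let $d$ be a law on $(0,\infty)$, some convolution power of which has a bounded density. Then $n$ is a median of $d^{*n}$ for all large $n$ if and only if $d$ is symmetric about $1$. In that case $d$ is supported on $[0,2]$, and is not infinitely divisible.*

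*Proof.* Symmetry is clearly sufficient, and it implies the last sentence. For the converse, let $X_n$ be the random walk with step law $d$. We have $\mathbb P(X_n\le n)=1/2$ for large $n$, so the law of large numbers forces $\mathbb EX_1=1$.

Put $M(\theta)=\mathbb Ee^{\theta(1-X_1)}$. This function is continuous for $\operatorname{Re}\theta\ge0$, analytic inside, and $M'>0$ on $(0,\infty)$. On the imaginary axis, $|M|<1$ except at $0$, and $M\to0$ at infinity. Fix $N$ such that $|M|^N$ is integrable on this axis and $\mathbb P(X_n\le n)=1/2$ for $n\ge N$.

We first locate the roots of $M=w$ for real $w\ge1$. Let $(\tau,\eta)$ and $(\tau',-\eta')$ be the first ascending and descending ladder points of the walk $n-X_n$. Then $0<\eta\le1$ and $\eta'>0$. The Wiener–Hopf factorization [14, XVIII.3], continued to $\operatorname{Re}\theta\ge0$, reads
$$1-sM(\theta)=\big(1-\mathbb E[s^\tau e^{\theta\eta}]\big)\big(1-\mathbb E[s^{\tau'}e^{-\theta\eta'}]\big),\qquad0<s\le1.$$
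The second factor is nonzero for $\operatorname{Re}\theta>0$. The first has a nonzero imaginary part for $0<|\operatorname{Im}\theta|<\pi$. Hence all roots of $M=w$ in the half-disc $\{|\theta|\le1,\ \operatorname{Re}\theta\ge0\}$ are real. For $1<w<M(1)$ there is exactly one, $\theta(w)$, and it is simple.

Let $\Gamma_r$ be the imaginary axis, oriented upward, with $[-ir,ir]$ replaced by the right half-circle of radius $r$. Laplace inversion and Cauchy's theorem give
$$\frac1{2\pi i}\int_{\Gamma_r}M(\theta)^n\,\frac{d\theta}\theta=\mathbb P(X_n\le n)=\frac12\qquad(n\ge N).$$
Define
$$I_r(w)=\frac1{2\pi i}\int_{\Gamma_r}\frac{M(\theta)^N}{w-M(\theta)}\,\frac{d\theta}{\theta}.$$
For $r<\theta(w)$ we have $|M|\le M(r)<w$ on $\Gamma_r$. Expanding the geometric series gives $I_r(w)=1/(2(w-1))$. Moving the contour to $\Gamma_1$ crosses only the pole $\theta(w)$, so
$$w^N\,\frac{\theta'(w)}{\theta(w)}=\frac1{2(w-1)}-I_1(w).$$

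The closure of $M(\Gamma_1)$ does not contain $1$, so $I_1$ is analytic near $w=1$. Integrating gives $\theta(w)^2=(w-1)e^{g(w)}$, with $g$ analytic at $1$. By local inversion, $M(\theta)=h(\theta^2)$ for small $\theta>0$, with $h$ analytic at $0$.

The Laplace transform of a positive measure is singular at its abscissa of convergence. So $M$ is finite in a neighborhood of $0$, and it is even there. Therefore $1-X_1$ is symmetric. ∎

### 5.4. Comparison with existing duration models

We compare several common semigroups with our results, using the median decoder.

- **Poisson laws**, recommended in [1], have $\sigma^2=1$ and are not in the list of Theorem 1. Here $m_{1/2}(t)$ is the median of a gamma law of shape $t$, and $m_{1/2}(t)-t\in(-1/3,\ \log2-1]$ by [5]. This agrees with Theorem 2, which gives $a^*\approx-0.317$. The error is under a third of a frame, but the variance cannot be tuned.

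- **Negative binomial laws** with mean $l$, used in [15], are coherent without count-in only when their variance is $2l$.

- **Gamma laws** are not compound Poisson, so no fixed count-in makes them coherent. Their constant in Corollary 2 is $1/3$, against the optimal $e^{-\gamma}/2\approx0.2807$.

- **Normal laws** $\mathcal N(l,l\sigma^2)$ have the prescribed medians, but charge negative durations. By Theorem 1, no continuous-time duration model is coherent without count-in.

- **Inverse Gaussian laws**, the passage times of a Brownian motion with drift, are also excluded for every fixed count-in. They do admit a *random* one, as we now check.

Differentiating (5) gives
$$\int_0^\infty e^{-qt}G_t(a+t)\,dt=\frac{e^{-a\phi(\theta)}}{\theta\psi'(\theta)},$$
which extends to $a=0$ by monotone convergence. The inverse Gaussian exponent satisfies $\theta=\phi+\sigma^2\phi^2/2$. Let the count-in $A$, independent of $X$, be $0$ with probability $1/2$ and exponential with mean $\sigma^2$ otherwise. Averaging the right side over $A$ gives $1/(2q)$. Hence $\mathbb P(X_{A+t}<t)=1/2$ for all $t>0$. So the restriction to a fixed count-in in Theorem 1 cannot be dropped.

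## 6. CONCLUSION & PERSPECTIVES

When the aggregation criterion is applied to decisions, and the count-in is fixed, the two criteria of [1] determine the duration semigroup up to two parameters. Finite variance selects the median decoder and ties the variance to the count-in. Among finite-variance models, the coherent ones thus form a one-parameter family on which training could be carried out. In continuous time, the same family minimizes the largest gap between mean and median among subordinators with given mean and variance.

These results concern non-discriminative observation, and we report no experiment on recordings. They do not cover the most likely state or the Viterbi path. The models of Theorem 1 skip an event with a positive probability, which decays exponentially with its nominal duration. Two questions remain open here: to describe all solutions with a random count-in, and to treat levels other than $1/2$ on a tatum grid.
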